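# Tight Error Floors for Homogeneous Post-Local HEW-Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The homogeneous post-local controller of HEW-Local SGD chooses server weights after seeing the endpoints of $n$ local runs with unequal horizons. Its known error bound contains a term that grows as the amplitude $\vartheta$, the total local step size, shrinks. We show that this term is real until it reaches the noise level of a single node. Throughout, $\vartheta\le1/32$, and the lower bounds assume that the noise is spread over sufficiently many nodes. On a two-dimensional isotropic quadratic finite sum, the method develops a bias that survives both decaying amplitudes and iterate averaging.

We also prove matching bounds on the long-run error for strongly convex objectives. Suppose that endpoint noise levels are equal, every node takes at least two local steps, and the constant parameters are tuned optimally. The worst-case error then has order $n^{-1/2}$ for unbiased bounded-variance oracles that may depend on the server iterate. For smooth finite sums with a fixed condition number, it has order $n^{-2/3}$. The first exponent shows that the existing analysis is sharp under its oracle hypothesis. The second improves that analysis as far as possible.

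## 1 Introduction

Local SGD with fixed server weights is well understood, and lower bounds identify its drift error in several regimes [2, 3, 4]. Pasechnyuk-Vilensky and Takáč [1] propose to choose the weights by minimizing a certificate for the next objective value. Their post-local controllers do so after the local randomness has been realized.

We study the homogeneous controller, Algorithm 3 of [1]. Let $V$ be the average endpoint variance and $\mu$ the Polyak–Łojasiewicz (PL) constant. Corollary 4.6 of [1] gives linear convergence to an error floor, whose best order is

$$
\frac V\mu\left(\frac1{n\vartheta}+\vartheta\right).
$$

The first term diverges as $\vartheta\to0$, and the optimized bound gains only a factor $\sqrt n$ from $n$ nodes. Both features could plausibly come from a loose use of Young's inequality. We determine how much of each belongs to the algorithm.

Data-dependent aggregation is known to introduce bias. Median-type rules fail under skewed noise [5], stochastic multi-gradient directions are biased [6], and non-affine aggregation can destroy monotonicity of convex gradients [7]. These results do not give the floor of a certificate-minimizing rule. We know of no earlier lower bound for this controller, and of no upper bound better than [1].

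**Contribution.** (1) A finite-sum example on which the controller leaves the minimizer and stays biased. (2) The exact order of the floor under the oracle hypothesis of [1], with unequal horizons and noise levels. (3) A smaller floor for smooth finite sums, with a matching lower bound when noise levels are comparable, horizons are at least two, and $\vartheta\le\mu/L$.

For equal variances $V$, horizons at least two, $n\ge16$, $\vartheta\le1/32$ and $\mu\le L/2$, the floors for $\mu$-strongly convex, $L$-smooth objectives are as follows, up to absolute constants.

| Setting | Floor | Best constant parameters |
|---|---|---|
| Upper bound of [1] | $\frac V\mu\left(\frac1{n\vartheta}+\vartheta\right)$ | $\frac V{\mu\sqrt n}$, for large $n$ |
| General oracle, tight | $\frac V\mu\left(\min\{1,\frac1{n\vartheta}\}+\vartheta\right)$ | $\frac V{\mu\sqrt n}$ |
| Finite sums, tight for $\vartheta\le\mu/L$ | $\frac V\mu\min\{1,\frac1{n\vartheta}\}+\frac{\vartheta^2V}L$ | $\frac V{(n\mu)^{2/3}L^{1/3}}$, for $n\ge(L/\mu)^4$ |

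The drift calculation uses the piecewise quadratic of [2] and the iterate-bias idea of [3]. The finite-sum potential is related in spirit to the surrogate objectives of [8], and its analysis uses the nonexpansive coupling of [9].

**Limitations.** We do not treat the two control-variate methods of [1]. Our amplitude range contains all parameters at which Corollaries 4.5 and 4.6 of [1] are informative, but excludes the large amplitudes in its experiments. The bounds are worst-case, and their constants are not optimized.

## 2 Model

Let $F:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with minimizer $x_\star$ and minimum $F_\star$. Let $\mathcal F_t$ be the history before round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Set $\eta_t=\vartheta_t/L$. Node $i$ starts from $y_i^{(0)}=x_t$ and computes

$$
y_i^{(\ell+1)}=y_i^{(\ell)}-\frac{\eta_t}{H_i}g_{i,t,\ell}\quad(0\le\ell<H_i),
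\qquad
g_i=\frac{x_t-y_i^{(H_i)}}{\eta_t}.
$$

Write $\bar g=n^{-1}\sum_ig_i$. The controller minimizes $\langle\bar g,\Delta\rangle+\frac{\Lambda_t}2\|\Delta\|^2$ over convex combinations $\Delta$ of the displacements $-\eta_tg_i$. Completing the square gives

$$
x_{t+1}=x_t-\eta_tp,\qquad
p=\operatorname{Proj}_{\operatorname{conv}\{g_i\}}(\kappa_t\bar g),\qquad
\kappa_t=\frac L{\Lambda_t\vartheta_t}.
\tag{1}
$$

**Assumption 2.1 (Homogeneous oracle).** The nodes' runs are independent given $\mathcal F_t$. Given $\mathcal F_t$ and the earlier draws of node $i$, the vector $g_{i,t,\ell}$ has mean $\nabla F(y_i^{(\ell)})$ and variance at most $H_i\sigma_i^2$.

This is condition (27) of [1], with $\sigma_i^2=v_i^2/(H_ib_i)$. It allows the noise law to depend on $x_t$.

**Assumption 2.2 (Smooth finite sums).** Assumption 2.1 holds, and each node has a finite list of convex $L$-smooth functions with average $F$. Each stochastic gradient comes from an independent, uniformly drawn minibatch of that list.

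**Assumption 2.3 (Parameter range).** The schedules are deterministic, with $0<\vartheta_t\le1/32$ and $L<\Lambda_t\le2L$.

Assumption 2.3 is in force throughout. It gives $\kappa_t\ge16$ and $1/2\le\kappa_t\vartheta_t\le1$. For comparison, Corollary 4.6 of [1] requires $\vartheta<\mu/(32L)$. The floor in its Corollary 4.5 is at least $64\vartheta LR^2$, which exceeds the trivial bound $LR^2/2$ when $\vartheta>1/128$.

Dropping round indices, define

$$
V=\frac1n\sum_i\sigma_i^2>0,\qquad
D=\frac1n\sum_{i:H_i\ge2}\sigma_i,\qquad
N=\frac{\min\{\kappa,n\}}nV,\qquad
\Gamma^2=N+\vartheta D^2.
$$

Note that $D^2\le V$ and $N\le V$. For constant parameters, the lower bounds use the spread condition

$$
16\max_i\sigma_i^2\le\min\{\kappa,n\}\,V.
\tag{2}
$$

For equal noise levels, this just says $n\ge16$.

Let $\epsilon_t=\mathbb EF(x_t)-F_\star$. Fix the horizons, noise levels and schedule. The floors $\mathrm{Fl}_{\rm or}$ and $\mathrm{Fl}_{\rm fs}$ are the suprema of $\limsup_t\epsilon_t$ over $\mu$-strongly convex instances satisfying Assumptions 2.1 and 2.2, respectively. The symbols $c$, $C$ and $\asymp$ refer to positive absolute constants.

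Every lower-bound instance below is two-dimensional, starts at its minimizer, and has an invariant ball as required in [1]. Proofs are in the appendices.

## 3 Selection Bias

**Theorem 3.1 (Bias on an isotropic quadratic).** Fix any horizons, $0<\mu\le L$, and $k$ with $16\max_i\sigma_i^2/V\le k\le n$. There is a finite-sum instance with $F(x)=\frac\mu2\|x\|^2$ on $\mathbb R^2$ and $x_0=0$ with the following property. For every schedule such that $\sum_t\vartheta_t=\infty$ and $\kappa_t\ge k$ for all large $t$, the first coordinate $u_t$ of $x_t$ satisfies

$$
\liminf_{t\to\infty}\mathbb Eu_t\ge\frac1{200\mu}\sqrt{\frac{kV}n}.
$$

Consequently, $\liminf_t\epsilon_t\ge c\,kV/(n\mu)$. The same error bound holds for running averages of the iterates with deterministic nonnegative weights of infinite total mass.

In the example, a node occasionally returns a large gradient that points mostly sideways and slightly backward. The outlier pulls $\bar g$ toward itself, so the certificate regards it as well aligned and overweights it. The sideways components have random signs, while the backward components accumulate.

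**Corollary 3.2 (Vanishing amplitudes).** Suppose that $16\max_i\sigma_i^2\le\sum_i\sigma_i^2$, $\vartheta_t\to0$ and $\sum_t\vartheta_t=\infty$. Then

$$
\mathrm{Fl}_{\rm or}\asymp\mathrm{Fl}_{\rm fs}\asymp\frac V\mu
=\frac1{\mu n}\sum_i\frac{v_i^2}{H_ib_i}.
$$

Thus a constant fraction of short-horizon nodes keeps the floor high, however long the other horizons are. With uniform weights, the same local runs have floor $O((\vartheta V/n+\vartheta^2D^2)/\mu)$, which vanishes with $\vartheta$ (Appendix B).

## 4 Tight Floors

### 4.1 General homogeneous oracle

**Theorem 4.1 (One-round descent and global rates).** Under Assumption 2.1,

$$
\mathbb E_tF(x_{t+1})\le F(x_t)-\frac{\eta_t}4\|\nabla F(x_t)\|^2+3\eta_t\Gamma_t^2.
\tag{3}
$$

For constant parameters, this has two consequences.

1. If $\|\nabla F\|^2\ge2\mu(F-F_\star)$ at the iterates, then
$$
\epsilon_t\le\left(1-\frac{\mu\vartheta}{2L}\right)^t\epsilon_0+\frac{6\Gamma^2}\mu.
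$$
2. If $\|x_t-x_\star\|\le R$ almost surely for all $t$, then for $T\ge1$,
$$
\epsilon_T\le\frac{4LR^2}{\vartheta T}+4R\Gamma.
$$

Compared with [1], the term $V/(n\vartheta)$ now saturates at $V$. The restriction $\vartheta\lesssim\mu/L$, the noise-free floor $\vartheta LR^2$ and the factor $1/(\Lambda-L)$ all disappear. The remaining floors cannot be improved.

**Theorem 4.2 (Matching oracle lower bounds).** Assume constant parameters, (2), and $\mu\le L/2$. Then

$$
\mathrm{Fl}_{\rm or}\asymp\frac{\Gamma^2}\mu.
$$

Moreover, for every sufficiently large $R$, some instance satisfying Assumption 2.1 keeps all server and local iterates within distance $R$ of $x_\star$ and has $\limsup_t\epsilon_t\ge cR\Gamma$.

The term $\vartheta D^2$ comes from alternating two noise laws. The first uses local drift to move the iterate sideways, off the bottom of a valley. The second makes the controller pay for its return with an uphill move along the valley.

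### 4.2 Smooth finite sums

A fixed smooth finite sum cannot reproduce this alternation. Its mean update is close to the gradient of a potential, namely the loss averaged along the local runs.

**Theorem 4.3 (Improved finite-sum rate).** Under Assumption 2.2, with constant parameters and $\mu$-strongly convex $F$,

$$
\epsilon_t\le9\left(1-\frac{\mu\vartheta}{20L}\right)^t\epsilon_0
+C\left(\frac N\mu+\frac{\vartheta^2V}L+\frac{\vartheta^3D^2}\mu\right).
$$

**Theorem 4.4 (Finite-sum lower bound).** Assume constant parameters, (2), and $\mu\le L/2$. Then

$$
\mathrm{Fl}_{\rm fs}\ge c\left(\frac N\mu+\frac{\vartheta^2D^2}L\right).
$$

These bounds match when $D^2\asymp V$ and $\vartheta\le\mu/L$. The latter condition holds throughout the range of [1, Corollary 4.6].

**Corollary 4.5 (Best possible speedup).** Let $\sigma_i^2=V$ and $H_i\ge2$ for all $i$, with $n\ge16$ and $\mu\le L/2$. Taking infima over constant parameters in Assumption 2.3,

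$$
\inf_{\vartheta,\Lambda}\mathrm{Fl}_{\rm or}\asymp\frac V{\mu\sqrt n}.
$$

If also $n\ge(L/\mu)^4$, then

$$
\inf_{\vartheta,\Lambda}\mathrm{Fl}_{\rm fs}\asymp\frac V{(n\mu)^{2/3}L^{1/3}}.
$$

## 5 Conclusion

Minimizing the post-local certificate improves it on every sample path, yet creates a bias that small steps make worse in the worst case. In the setting of Corollary 4.5, the $\sqrt n$ speedup of [1] is optimal under its oracle hypothesis. Smooth sample losses raise the speedup to $n^{2/3}$ and no further. The corresponding floors for the control-variate controllers remain open.

## A Local-path and projection lemmas

Fix a round and write

$$
x=x_t,\quad G=\|\nabla F(x)\|,\quad h=\mathbb E_t\bar g,\quad
\|X\|_2=(\mathbb E_t\|X\|^2)^{1/2}.
$$

Put $\tau_i=\sigma_i\mathbf 1\{H_i\ge2\}$, so that $D=n^{-1}\sum_i\tau_i$. Define the path average

$$
\operatorname{Av}\varphi(y)=\frac1n\sum_i\frac1{H_i}\sum_{\ell<H_i}\mathbb E_t\varphi(y_i^{(\ell)}).
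$$

In particular, $h=\operatorname{Av}\nabla F(y)$. We use the standard fact that a gradient step of size at most $1/L$ on a convex $L$-smooth function is nonexpansive.

**Lemma A.1 (Local paths).** For $\ell<H_i$,

$$
\|y_i^{(\ell)}-x\|_2\le\eta(G+\tau_i),\qquad
\|\nabla F(y_i^{(\ell)})\|_2\le G+\vartheta\tau_i.
$$

Moreover,

$$
\|h-\nabla F(x)\|\le\vartheta(G+D),\qquad
\|\bar g-h\|_2^2\le V/n,\qquad
\|p\|_2\le G+\sqrt{nV}.
$$

*Proof.* Let $\tilde y_i^{(\ell)}$ be the noise-free run. By nonexpansiveness, its step lengths do not increase. Hence $\|\nabla F(\tilde y_i^{(\ell)})\|\le G$ and $\|\tilde y_i^{(\ell)}-x\|\le\eta G$.

Each step adds at most $\eta^2\sigma_i^2/H_i$ to the mean squared distance between the two runs, because the noise is conditionally centered. Thus

$$
\|y_i^{(\ell)}-\tilde y_i^{(\ell)}\|_2\le\eta\sigma_i\sqrt{\ell/H_i}.
$$

This and smoothness give the first three bounds.

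The vector $\tilde g_i=(x-\tilde y_i^{(H_i)})/\eta$ satisfies $\|\tilde g_i\|\le G$ and $\|g_i-\tilde g_i\|_2\le\sigma_i$. Independence gives the variance bound. Finally, $\|p\|\le\max_i\|g_i\|\le G+(\sum_i\|g_i-\tilde g_i\|^2)^{1/2}$. ∎

Since $\vartheta\le1/32$, the lemma implies

$$
G\le\tfrac{32}{31}(\|h\|+\vartheta D),\qquad
G^2\le\tfrac43\|h\|^2+6\vartheta^2D^2.
\tag{4}
$$

We will also use the optimality condition of the projection in (1):

$$
\langle\kappa\bar g-p,\ q-p\rangle\le0
\qquad\text{for all }q\in\operatorname{conv}\{g_i\}.
\tag{5}
$$

**Lemma A.2 (Descent of an approximate potential).** Suppose that a function $\Phi$ and an $\mathcal F_t$-measurable $\omega\ge0$ satisfy

$$
\Phi(x+\Delta)\le\Phi(x)+\langle h,\Delta\rangle+\omega\|\Delta\|+\tfrac L2\|\Delta\|^2
\qquad\text{for all }\Delta.
$$

Then

$$
\mathbb E_t\Phi(x_{t+1})\le\Phi(x)-\eta\left(\frac12\|h\|^2-2N-\frac{5\omega^2}{4\vartheta}\right).
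$$

*Proof.* Taking $q=\bar g$ in (5) gives

$$
\langle\bar g,p\rangle\ge\frac{\kappa\|\bar g\|^2+\|p\|^2}{\kappa+1}
\ge0.9\left(\|\bar g\|^2+\frac{\|p\|^2}\kappa\right).
$$

Set $\Delta=-\eta p$ and $P=\|p\|_2$. Using $L\eta\le1/\kappa$, Jensen's inequality and Cauchy–Schwarz,

$$
\frac{\mathbb E_t\Phi(x_{t+1})-\Phi(x)}\eta
\le-0.9\|h\|^2+\left(P\sqrt{\frac Vn}-\frac{P^2}{5\kappa}\right)
+\left(\omega P-\frac{P^2}{5\kappa}\right).
$$

The last bracket is at most $5\kappa\omega^2/4\le5\omega^2/(4\vartheta)$. If $\kappa\le n$, the first bracket is at most $5N/4$. If $\kappa>n$, then $N=V$. By Lemma A.1 and (4), that bracket is then at most

$$
G\sqrt V+V\le\tfrac{32}{31}\left(\|h\|\sqrt V+V\right)\le0.4\|h\|^2+2V.\qquad∎
$$

## B Upper-bound proofs

**Proof of Theorem 4.1.** Lemma A.2 applies with $\Phi=F$ and $\omega=\vartheta(G+D)$. By (4),

$$
\frac12\|h\|^2-\frac{5\omega^2}{4\vartheta}
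\ge\frac38G^2-\frac94\vartheta^2D^2-\frac52\vartheta(G^2+D^2)
\ge\frac14G^2-3\vartheta D^2.
$$

This proves (3), and the PL rate follows by iteration.

For part 2, convexity and Jensen's inequality give $\mathbb EG^2\ge\epsilon_t^2/R^2$. Thus

$$
\epsilon_{t+1}\le\epsilon_t-a(\epsilon_t^2-m^2),\qquad
a=\frac\eta{4R^2},\quad m=\sqrt{12}\,R\Gamma.
$$

Since $\epsilon_t\le LR^2/2$, we may assume $m<LR^2/2$. The map $s\mapsto s-as^2$ increases on $[0,LR^2/2]$. Hence $e_t=(\epsilon_t-m)_+$ satisfies $e_{t+1}\le e_t-ae_t^2$, which gives $e_T\le1/(aT)$. ∎

**Uniform weights.** If $p$ is replaced by $\bar g$, smoothness and Lemma A.1 give

$$
\mathbb E_tF(x_{t+1})\le F(x)-\frac\eta2G^2+\eta\vartheta^2(G^2+D^2)+\frac{\eta\vartheta V}{2n}.
$$

The comparison floor in Section 3 follows from the PL inequality.

**Proof of Theorem 4.3.** For any starting point $x$, define $\Phi(x)=\operatorname{Av}F(y)-F_\star$, using local runs started at $x$.

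*Step 1: descent.* Couple runs from $x$ and $x+\Delta$ with the same minibatches, and let $\delta_\ell$ be their difference. Each minibatch step is nonexpansive, so $\|\delta_\ell\|\le\|\Delta\|$. Minibatch smoothness gives $\|\delta_{\ell+1}-\delta_\ell\|\le(\vartheta/H_i)\|\Delta\|$. Hence $\|\delta_\ell-\Delta\|\le\vartheta\|\Delta\|$, and

$$
F(y+\delta_\ell)\le F(y)+\langle\nabla F(y),\Delta\rangle
+\vartheta\|\nabla F(y)\|\|\Delta\|+\tfrac L2\|\Delta\|^2.
$$

Averaging and using Lemma A.1 shows that Lemma A.2 applies with $\omega=\vartheta(G+\vartheta D)$. By (4), $5\omega^2/(4\vartheta)\le\|h\|^2/8+18\vartheta^3D^2$. Therefore

$$
\mathbb E_t\Phi(x_{t+1})\le\Phi(x)-\eta\left(\tfrac38\|h\|^2-2N-18\vartheta^3D^2\right).
\tag{6}
$$

*Step 2: comparison with the gap.* Put $f=F(x)-F_\star$ and $\beta=\vartheta^2V/L$. Lemma A.1 and $G^2\le2Lf$ give

$$
\tfrac L2\operatorname{Av}\|y-x\|^2\le2\vartheta^2f+\beta.
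\tag{7}
$$

The function $\sqrt{F-F_\star}$ is $\sqrt{L/2}$-Lipschitz. Minkowski's inequality thus yields $|\sqrt{\Phi(x)}-\sqrt f|\le\sqrt{2\vartheta^2f+\beta}$, and so

$$
\Phi(x)\le3(f+\beta),\qquad f\le3(\Phi(x)+\beta).
\tag{8}
$$

*Step 3: contraction.* Convexity and smoothness give

$$
\langle\nabla F(y),x-x_\star\rangle\ge f-\tfrac L2\|y-x\|^2.
$$

Averaging and using (7), we obtain $\langle h,x-x_\star\rangle\ge(1-2\vartheta^2)f-\beta$. On the other hand, Young's inequality and strong convexity give $\langle h,x-x_\star\rangle\le\|h\|^2/\mu+f/2$. With (8),

$$
\|h\|^2/\mu\ge0.48f-\beta\ge0.16\,\Phi(x)-1.48\beta.
$$

Substituting in (6),

$$
\mathbb E_t\Phi(x_{t+1})\le(1-\mu\eta/20)\Phi(x_t)+\eta(\mu\beta+2N+18\vartheta^3D^2).
$$

Iterate, and apply (8) at times $0$ and $t$. ∎

## C Two noise laws

Write $x=(u,z)$, and denote vector coordinates by superscripts $u$ and $z$. All objectives have the form

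$$
F(u,z)=\tfrac\mu2u^2+\psi(z),
$$

where $\psi$ is $\mu$-strongly convex, $L$-smooth, and minimized at $\psi(0)=0$.

The stochastic gradient is $\nabla F(y)+\xi$, with independent draws of $\xi$. Both laws below have finite support and rational probabilities. Each is therefore realized by a finite list of functions $F+\langle\xi,\cdot\rangle$ with batch size one.

If $\|\xi\|\le M$, a local step of size $\lambda$ takes $\|y\|$ to at most $(1-\lambda\mu)\|y\|+\lambda M$. The server takes convex combinations, so the ball of radius $M/\mu$ is invariant.

### C.1 Jump noise

Fix $k$ with $16\max_i\sigma_i^2/V\le k\le n$. In particular, $k\ge16$. Put

$$
B=\sqrt{nV},\qquad A=\frac B{4\sqrt k}.
$$

Choose rational $\pi_i\ge0$ such that

$$
\sum_i\pi_i=\frac14,\qquad \pi_i\le\frac{\sigma_i^2}{3B^2}\le\frac k{48n}.
$$

This is possible because the middle quantities sum to $1/3$. Node $i$ uses

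$$
\xi=(\pi_iA,0)+H_iI\,(-A,sB),
$$

where $I$ is Bernoulli with mean $\pi_i/H_i$ and $s$ is an independent uniform sign. We call the event $I=1$ a *jump*. The noise has mean zero and variance at most $H_i\pi_i(A^2+B^2)\le H_i\sigma_i^2$.

**Lemma C.1 (Overweighting of outliers).** Define

$$
r=\mu u+\frac{kA}{48n},\qquad
\alpha=\frac{|\psi'(z)|}B+\frac1n,\qquad
w_0=\min\{1,k\alpha\}\ge\frac kn.
$$

A round with jump noise preserves the condition $r\ge0$. If $r\ge0$ and $\kappa\ge k$, then

$$
\mathbb E_tp^u\le1.05\,r-0.045\,Aw_0\,\mathbf 1\{|\psi'(z)|\le7B\}.
$$

*Proof.* Since $\mu u+\pi_iA\le r$, a local step replaces $r$ by at least $(1-\mu\eta/H_i)r$. This proves invariance.

By reflecting $z$ if necessary, assume $\gamma:=\psi'(z)\ge0$. Let $\hat g_i$ be the value of $g_i$ when node $i$ has no jump. Each local gradient step multiplies coordinatewise differences by factors in $[1-\vartheta/H_i,1]$. This gives three facts.

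- We have $\hat g_i^u=a_i(\mu u+\pi_iA)$ with $a_i\in[0,1]$, and $\hat g_i^z\in[(1-\vartheta)\gamma,\gamma]$.
- Jumps can only decrease $g_i^u$.
- A single jump with $s=1$ adds $(-c_1A,c_2B)$ to $\hat g_i$, where $c_1,c_2\in[1-\vartheta,1]$.

Thus $p^u\le r$ always. This proves the claim if $\gamma>7B$ or $r>w_0A$. In the remaining case, $|\hat g_i^u|\le w_0A$ for every $i$.

Let $\mathcal E$ be the event that the whole round has exactly one jump, and that its sign is $s=1$. The jump probabilities sum to $1/4$, so

$$
\mathbb P(\mathcal E\mid\mathcal F_t)\ge\tfrac12\cdot\tfrac14\cdot\tfrac34=\tfrac3{32}.
$$

On $\mathcal E$, let $j$ be the node that jumps. Write $p=(1-w)q+wg_j$, with $q$ in the convex hull of the other $g_i$. We claim that $w\ge w_0/2$.

Suppose not, and put $\delta=g_j-q$. Since $w<1$, condition (5) gives $\langle\kappa\bar g-p,\delta\rangle\le0$. In the $z$-coordinate,

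$$
\delta^z\ge(1-\vartheta)B-\vartheta\gamma\ge\tfrac34B,
\qquad
\kappa\bar g^z-p^z\ge(1-\vartheta)\kappa\alpha B-\gamma-wB\ge\tfrac{13}{32}\kappa\alpha B.
$$

The last step uses $\gamma\le\kappa\alpha B/16$ and $w<\kappa\alpha/2$. In the $u$-coordinate, $|\delta^u|\le3A$, and $1/n\le w_0/16$ gives

$$
|\kappa\bar g^u-p^u|\le(\kappa+1)w_0A+\frac{\kappa A}n+wA
\le\tfrac54\kappa w_0A\le\tfrac54\kappa k\alpha A.
$$

Since $kA^2=B^2/16$, we obtain

$$
\langle\kappa\bar g-p,\delta\rangle\ge\left(\tfrac{39}{128}-\tfrac{30}{128}\right)\kappa\alpha B^2>0,
$$

a contradiction. Hence $p^u\le r-\frac{31}{64}Aw_0$ on $\mathcal E$. The result follows because $\frac3{32}\cdot\frac{31}{64}>0.045$. ∎

### C.2 Sign noise

Here $\mu\le L/2$ and

$$
\psi(z)=\tfrac L4(z^2+z_+^2),\qquad
\psi'(z)=\tfrac{3L}4z+\tfrac L4|z|.
\tag{9}
$$

Node $i$ uses $\xi=(0,s\sqrt{H_i}\,\sigma_i)$, with a uniform sign $s$. Put $z_\circ=\eta D/1000$.

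**Lemma C.2 (Escape from the valley bottom).** Suppose that

$$
n\vartheta^2D^2\ge10^6V.
\tag{10}
$$

If $|z_t|\le z_\circ$ and $\mu|u_t|\le D/200$, a round with sign noise gives $|z_{t+1}|>z_\circ$ with conditional probability at least $1/14$.

*Proof.* All expectations and probabilities are conditional on $\mathcal F_t$.

*Step 1: the mean gradient is positive.* For node $i$, let $Z_\ell$ be the local $z$-coordinate, and set

$$
W_\ell=-\frac\eta{H_i}\sum_{m<\ell}\xi_m^z,\qquad
m_i=\frac1{H_i}\sum_{\ell<H_i}\mathbb E|Z_\ell|.
$$

The walk $W_\ell$ is symmetric, with variance $\eta^2\sigma_i^2\ell/H_i$. Its fourth moment is at most three times its squared variance. Symmetry and Hölder's inequality give

$$
\mathbb E|z+W_\ell|\ge\mathbb E|W_\ell|\ge\eta\sigma_i\sqrt{\ell/(3H_i)}.
$$

Since $|\psi'(Z)|\le L|Z|$, we also have $\mathbb E|Z_\ell-z-W_\ell|\le\vartheta m_i$. For $H_i\ge2$, the average of $\sqrt{\ell/H_i}$ over $\ell<H_i$ is at least $1/4$. Consequently,

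$$
(1+\vartheta)m_i\ge\frac{\eta\tau_i}{4\sqrt3},\qquad
\mathbb EZ_\ell\ge-|z|-\vartheta m_i.
$$

By (9),

$$
\mathbb Eg_i^z\ge\tfrac L4(1-3\vartheta)m_i-\tfrac{3L}4|z|
\ge0.031\,\vartheta\tau_i-\tfrac{3L}4z_\circ.
$$

Averaging gives $h^z\ge0.03\,\vartheta D$. By Lemma A.1, (10) and Chebyshev's inequality, $\bar g^z\ge0.02\,\vartheta D$ with probability at least $0.99$. On that event, $\kappa\bar g^z\ge D/100$.

*Step 2: one endpoint is far out.* Take $j$ with the largest $\sigma_j$, so that $\sigma_j\ge D$. For this node,

$$
g_j^z=-\frac{W_{H_j}}\eta+\frac1{H_j}\sum_{\ell<H_j}\psi'(Z_\ell).
$$

By Paley–Zygmund and symmetry, the first term is at least $\sigma_j/2$ with probability at least $3/32$. Lemma A.1, applied to $\psi$, bounds the $L^2$ norm of the second term by $1.001\,\vartheta\sigma_j$. Its absolute value therefore exceeds $0.4\sigma_j$ with probability at most $0.01$.

Thus $\min\{\kappa\bar g^z,g_j^z\}\ge D/100$ with probability at least $3/32-0.02>1/14$.

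*Step 3: the server follows.* Every $g_i^u$ lies between $(1-\vartheta)\mu u$ and $\mu u$. Hence $|\kappa\bar g^u-p^u|\le\kappa\mu|u|$ and $|g_j^u-p^u|\le\vartheta\mu|u|$. Condition (5) gives

$$
(\kappa\bar g^z-p^z)(g_j^z-p^z)\le\mu^2u^2.
$$

The two factors cannot both exceed $\mu|u|$. On the event of Step 2, it follows that $p^z\ge D/200$. Then $z_{t+1}\le z_\circ-\eta D/200=-4z_\circ$. ∎

## D Lower-bound and tuning proofs

**Proof of Theorem 3.1.** Take $\psi(z)=\mu z^2/2$ and use jump noise in every round. Since $x_0=0$, the condition $r\ge0$ always holds.

We have $\Gamma_t^2\le33V/32$. Thus (3) gives $\epsilon_t\le6.2V/\mu$ for all $t$, by induction. Markov's inequality and $n\ge16$ yield

$$
\mathbb P(\mu|z_t|>7B)\le\frac{2\mu\epsilon_t}{49nV}\le0.02.
$$

For all large $t$, Lemma C.1 now gives

$$
\mathbb Ep^u\le1.05\mu\,\mathbb Eu_t+\left(\frac{1.05}{48}-0.045\cdot0.98\right)\frac{kA}n.
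$$

Therefore

$$
\mathbb Eu_{t+1}\ge(1-1.05\mu\eta_t)\,\mathbb Eu_t+0.022\,\eta_t\frac{kA}n.
$$

Since $\sum_t\eta_t=\infty$, we conclude that

$$
\liminf_t\mathbb Eu_t\ge\frac{kA}{50n\mu}=\frac1{200\mu}\sqrt{\frac{kV}n}.
$$

This limit inequality passes to the stated weighted averages. Jensen's inequality gives both error bounds. ∎

**Proof of Corollary 3.2.** Apply Theorem 3.1 with $k=n$ for the lower bound. For the upper bound, use (3), the PL inequality and $\Gamma_t^2\to V$. ∎

**Proof of Theorem 4.2.** The upper bound is Theorem 4.1. For the lower bound, take $\psi$ from (9), $x_0=0$ and $k=\min\{\kappa,n\}$. The oracle chooses its law at the start of each round:

- If $\|\nabla F(x_t)\|>25\Gamma$, it returns exact gradients.
- Otherwise, if (10) holds and $|z_t|\le z_\circ$, it uses sign noise.
- Otherwise, it uses jump noise. Call this event $J_t$.

Assumption 2.1 holds, and all three laws preserve $r\ge0$. Let $M$ bound both noises; it does not depend on $\mu$.

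An exact round does not increase the distance to the origin. A noisy round starts within distance $25\Gamma/\mu$ and increases that distance by at most $\eta M$. Thus all iterates stay within distance

$$
25\Gamma/\mu+\eta M.
\tag{11}
$$

*Step 1: each jump round pushes uphill.* On $J_t$, we have $|\psi'(z_t)|\le25\Gamma\le7B$. Lemma C.1 and $k/n\le w_0$ give

$$
\mathbb E_tp^u\le2\mu|u_t|-0.02\,Aw_0.
$$

Outside $J_t$, we have $p^u\le\mu|u_t|$. We now bound $0.02Aw_0$ from below on $J_t$.

If (10) fails, then $\vartheta D^2\le\min\{10^6V/(n\vartheta),V\}\le2\cdot10^6N$. In this case, $0.02Aw_0\ge\zeta:=\sqrt N/200$.

If (10) holds, then $k=\kappa$ and $N\le\vartheta D^2$. On $J_t$, we have $|\psi'(z_t)|\ge Lz_\circ/2$, so $w_0\ge D/(4000B)$. In this case, $0.02Aw_0\ge\zeta:=10^{-6}\sqrt\vartheta\,D$.

In both cases $\zeta\ge c\Gamma$, and

$$
\mathbb Eu_{t+1}\ge\mathbb Eu_t+\eta\big(\zeta\,\mathbb P(J_t)-2\mu\,\mathbb E|u_t|\big).
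\tag{12}
$$

*Step 2: jump rounds are frequent.* Suppose, for a contradiction, that $\limsup_t\mu\mathbb E|u_t|<\zeta/60$.

Let $o_t=\mathbb P(\|\nabla F(x_t)\|>25\Gamma)$. Summing (3) and applying Markov's inequality shows that every running average of $o_t$ is at most $12/625<0.0193$. If (10) fails, then $\mathbb P(J_t)=1-o_t$.

If (10) holds, put $q_t=\mathbb P(|z_t|>z_\circ)$. For large $t$, Markov's inequality gives $\mathbb P(\mu|u_t|>D/200)\le10^{-5}$. Lemma C.2 then yields

$$
14q_{t+1}\ge1-q_t-o_t-10^{-5}.
$$

The running averages of $q_t$ therefore have lower limit at least $0.98/15$. Also $\mathbb P(J_t)\ge q_t-o_t$. In either case,

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(J_t)\ge\frac1{25}.
$$

*Step 3: conclusion.* Since $1/25>2/60$, summing (12) gives $\mathbb Eu_T\to\infty$. This contradicts (11). Hence $\limsup_t\mu\mathbb E|u_t|\ge\zeta/60$, and Jensen's inequality gives $\limsup_t\epsilon_t\ge c\Gamma^2/\mu$.

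For the last assertion, let $R\ge\max\{2\eta M,100\Gamma/L\}$ and choose $\mu=50\Gamma/R\le L/2$. The radius (11) is at most $R$, and $\Gamma^2/\mu=R\Gamma/50$. ∎

**Proof of Theorem 4.4.** Theorem 3.1 with $k=\min\{\kappa,n\}$ gives $\mathrm{Fl}_{\rm fs}\ge cN/\mu$. If (10) fails, then $\vartheta^2D^2/L\le10^6N/\mu$, which finishes the proof.

If (10) holds, take $\psi$ from (9), start at zero, and use sign noise in every round. This is a finite-sum instance with $u_t\equiv0$. Lemma C.2 gives $14q_{t+1}\ge1-q_t$ for $q_t=\mathbb P(|z_t|>z_\circ)$. Hence $\limsup_tq_t\ge1/15$, and

$$
\limsup_t\epsilon_t\ge\frac{Lz_\circ^2}{60}=c\,\frac{\vartheta^2D^2}L.
$$

The larger of the two lower bounds is at least half their sum. ∎

**Proof of Corollary 4.5.** Condition (2) holds, $D^2=V$, and $N\asymp V\min\{1,1/(n\vartheta)\}$. For every admissible $\vartheta$, the arithmetic–geometric mean inequality gives

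$$
\min\left\{1,\frac1{n\vartheta}\right\}+\vartheta\ge\frac c{\sqrt n},
\qquad
\frac1\mu\min\left\{1,\frac1{n\vartheta}\right\}+\frac{\vartheta^2}L\ge\frac c{(n\mu)^{2/3}L^{1/3}}.
$$

Theorems 4.2 and 4.4 therefore give the lower bounds. For the upper bounds, take $\vartheta=1/(8\sqrt n)$ in Theorem 4.1 and $\vartheta=\frac1{32}(L/(n\mu))^{1/3}$ in Theorem 4.3. The second choice is at most $\mu/(32L)$ when $n\ge(L/\mu)^4$, so $\vartheta^3D^2/\mu\le\vartheta^2V/L$. ∎
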